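# Feasible Directions with Convex Approximations: Exact Optimality and Superreflexivity

Claude

*Autonomous unpublished manuscript*

This note determines the Banach spaces in which the rate of the method of feasible directions can be improved. We take the setting in which Blum and Oettli [1] obtained the rate $1/k$: a convex program with a Slater point and possibly infinitely many constraints, known only through convex lower approximations. Bounds are understood uniformly over all compact convex sets of a given radius, whatever their dimension. If the space is not superreflexive, a simple feasible method attains *exactly* the least possible worst-case error, for every number of steps, even among randomized methods that may leave the admissible domain. If the space is superreflexive, and the approximation error is bounded by a power $p>1$ of the distance, one can gain a power of $k$. For convex functions with a Lipschitz derivative the same alternative holds, with optimality up to an absolute constant.

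Acceleration by uniformly convex functions is known [2], [3]; what is new here is the converse. The closest lower bounds are those of Guzmán and Nemirovski [4], extended in [5], [6]. They concern $\ell_p$ and Schatten norms, lose a logarithm for $p=\infty$, and give no more than $k^{-2}$ for $p=1$. Uniform convexity is known to be necessary for online learning [7], but an online adversary need not be consistent with one fixed function. On the simplex, non-acceleration has been proved for the larger class of functions that are smooth relative to the entropy [8].

The problem is

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f(t,x)\le 0\ \ \forall t\in T\}.$$

Here $C$ is a compact convex subset of a real Banach space $X$, and $T$ is a compact metric space, possibly empty. The functions $F$ and $f$ are continuous, and convex in $x$. We write $S$ for the admissible domain and $\hat F$ for the optimal value.

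Let $\omega:[0,\infty)\to[0,\infty)$ be convex and vanish at $0$ only. For $x\in C$ we are given approximations $\Phi(x,\xi)$, $\phi(t,x,\xi)$, jointly continuous and convex in $\xi\in C$, with

$$0\le F(\xi)-\Phi(x,\xi)\le M_0\,\omega(\|\xi-x\|),\qquad 0\le f(t,\xi)-\phi(t,x,\xi)\le M_1\,\omega(\|\xi-x\|).\tag{1}$$

The rate $1/k$ of [1] belongs to $\omega(r)=r^2$. We are also given $\tilde x\in C$ and $\sigma,\Lambda>0$ with

$$\|\xi-\tilde x\|\le 1\ \ \forall\xi\in C,\qquad f(t,\tilde x)\le-\sigma\ \ \forall t\in T,\qquad F(\tilde x)-\hat F\le\Lambda\sigma.\tag{2}$$

Put $M=M_0+\Lambda M_1$. If $T$ is empty, only the first condition in (2) is imposed, and $M=M_0$.

A *method with $k$ calls* knows $X,C,T,\tilde x,\omega$ and all the constants. In one call it selects $x\in C$ and receives the entire functions $\Phi(x,\cdot)$ and $\phi(\cdot,x,\cdot)$. It has no other information about (P). Its computations are unrestricted and may be randomized. At the end it returns a point $x\in C$, whose *error* is $F(x)-\hat F$ if $x\in S$ and $+\infty$ otherwise.

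The errors will be measured by the numbers

$$e_0=\omega(2),\qquad e_{k+1}=\min_{0\le\alpha\le1}\{(1-\alpha)e_k+\omega(\alpha)\}.\tag{3}$$

Let $\alpha_k$ attain this minimum. Since $\omega(1)-\omega(\alpha)\le(1-\alpha)\omega(2)$, we may take $\alpha_0=1$, and $e_1=\omega(1)$. The sequence $e_k$ is nonincreasing, and it tends to zero if and only if $\omega(r)=o(r)$. For $\omega(r)=r^p$ with $p>1$ one has $e_k\sim p^pk^{1-p}$. For $p=2$ and $k\ge1$,

$$e_{k+1}=e_k-e_k^2/4,\qquad e_k\le 4/(k+3).$$

Our scheme starts from $x^0=\tilde x$. Given $x^k\in S$, it makes one call, at

$$y^k=(1-\alpha_k)x^k+\alpha_k\tilde x.$$

It finds a solution $\xi^k$ of

$$\min\{\Phi(y^k,\xi)\mid \xi\in C,\ \phi(t,y^k,\xi)\le0\ \ \forall t\in T\}$$

and sets

$$u^k=(1-\alpha_k)x^k+\alpha_k\xi^k,\qquad x^{k+1}=\frac{\sigma u^k+v_k\tilde x}{\sigma+v_k},\qquad v_k=M_1\omega(\alpha_k).$$

For empty $T$ we put $x^{k+1}=u^k$. This is a step of Frank–Wolfe type [9], [10], with the approximation taken at a shifted point, followed by the customary correction towards a Slater point.

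**Lemma 1:** Let $u\in C$, $v\ge0$, and $f(t,u)\le v$ for all $t\in T\ne\emptyset$. Then $x=(\sigma u+v\tilde x)/(\sigma+v)$ lies in $S$, and $F(x)\le F(u)+\Lambda v$.

Proof: Convexity and (2) give $f(t,x)\le0$, and then

$$0\le F(x)-\hat F\le\frac{\sigma}{\sigma+v}\,\bigl(F(u)-\hat F+\Lambda v\bigr).$$

The bracket is therefore nonnegative, and the factor before it may be dropped. q.e.d.

**Theorem 1:** Assume (1) and (2). In every Banach space the points $x^k$ and $y^k$ lie in $S$, and $F(x^k)-\hat F\le Me_k$ for all $k\ge1$.

Proof: Let $x^k\in S$. Then $y^k\in S$. Every point of $S$ is admissible in the problem defining $\xi^k$, so $\Phi(y^k,\xi^k)\le\hat F$. By convexity,

$$\Phi(y^k,u^k)\le(1-\alpha_k)F(x^k)+\alpha_k\hat F,\qquad \phi(t,y^k,u^k)\le0.$$

Moreover $\|u^k-y^k\|=\alpha_k\|\xi^k-\tilde x\|\le\alpha_k$. Hence (1) and Lemma 1 give $x^{k+1}\in S$ and

$$F(x^{k+1})-\hat F\le(1-\alpha_k)(F(x^k)-\hat F)+M\omega(\alpha_k).$$

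Since $\alpha_0=1$, the assertion follows from (3) by induction. q.e.d.

We turn to lower bounds. Recall that $X$ is *superreflexive* if no nonreflexive Banach space is finitely representable in it. The spaces $L_p$ with $1<p<\infty$ are superreflexive. The spaces $\ell_1$, $L_1[0,1]$, $c_0$ and $C[0,1]$ are not.

We use the following theorem of James, Schäffer and Sundaresan (see [11, Chapter 11]). If $X$ is not superreflexive, then for every $n$ and $\eta>0$ its unit ball contains $u_1,\dots,u_n$ with

$$\Bigl\|\sum_{i\le j}u_i-\sum_{i>j}u_i\Bigr\|\ge n-\eta,\qquad j=0,\dots,n.$$

For $\lambda\in\mathbb R^n$ and an interval $I$ of indices, write $\lambda_I=\sum_{i\in I}\lambda_i$.

**Lemma 2:** If $X$ is not superreflexive, then for every $n$ and $0<\theta<1$ there are $u_1,\dots,u_n\in X$ with

$$\theta\max_I|\lambda_I|\le\Bigl\|\sum\lambda_iu_i\Bigr\|\le\sum|\lambda_i|\qquad\forall\lambda\in\mathbb R^n.$$

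Proof: Take the vectors above with $\eta=(1-\theta)/n$, and let $\ell_j$ be a norming functional of the $j$-th sum. Then $\ell_j(u_i)$ is within $\eta$ of $1$ for $i\le j$, and within $\eta$ of $-1$ for $i>j$. For $I=\{a+1,\dots,b\}$ the functional $(\ell_b-\ell_a)/2$ has norm at most $1$, and its values at the $u_i$ are within $\eta$ of the indicator of $I$. Thus

$$|\lambda_I|\le\Bigl\|\sum\lambda_iu_i\Bigr\|+\eta\sum|\lambda_i|\le\Bigl\|\sum\lambda_iu_i\Bigr\|+\eta n\max_J|\lambda_J|.$$

This gives the left inequality. The right one is the triangle inequality. q.e.d.

The solution will be hidden at the end of a random chain of intervals. Let $n=m^{k+1}$. Divide $\{1,\dots,n\}$ into $m$ equal intervals and choose one of them, $I_0$, uniformly at random. Choose $I_1\subset I_0$ in the same way, and continue down to the singleton $I_k$. Suppose that $\lambda:C\to\mathbb R^n$ is continuous and affine, with

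$$\lambda_i(x)\ge0,\qquad\sum_i\lambda_i(x)\le r_0\qquad\forall x\in C.\tag{4}$$

Put $a_j(x)=\lambda_{I_j}(x)$, so that $a_0\ge a_1\ge\dots\ge a_k\ge0$ on $C$.

**Lemma 3:** Let $\tau>0$. Suppose that, for each $j$, the answer to a call at any $x$ with $a_j(x)\le\tau$ is determined by $x$ and $I_0,\dots,I_j$. Then the output $x$ of any method with $k$ calls satisfies $a_k(x)\le\tau$ with probability at least $1-(k+1)r_0/(m\tau)$.

Proof: Fix the random choices of the method. Let $x_0,\dots,x_{k-1}$ be its calls and $x_k$ its output. Let $B_j$ be the event that $a_i(x_i)\le\tau$ for all $i<j$. By induction, $I_0,\dots,I_{j-1}$ determine whether $B_j$ occurs, and on $B_j$ they determine $x_j$. By (4), at most $r_0/\tau$ of the $m$ candidates for $I_j$ give $a_j(x_j)>\tau$. So $B_j\setminus B_{j+1}$ has probability at most $r_0/(m\tau)$. Sum over $j=0,\dots,k$. q.e.d.

We construct the difficult function in a form that will serve twice. The use of a maximum of affine pieces with decreasing levels goes back to [12]. Here the levels follow the error recursion itself.

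Let $R:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and positive on $(0,\infty)$. Given $d_0>0$ and $\theta>0$, define positive numbers $d_j=d_j(\theta)$ by

$$d_{j+1}=\min_{0\le\alpha\le1}\{(1-\alpha)d_j+\omega(\theta\alpha R(d_j))\}.\tag{5}$$

They depend continuously on $\theta$. For small $\tau>0$ put

$$c_0=d_0,\qquad r_j=R(c_j),\qquad c_{j+1}=\min_{0\le\alpha\le1}\bigl\{(1-\alpha)c_j+\omega\bigl(\theta(\alpha r_j-2\tau)_+\bigr)\bigr\}.$$

Both $c_j$ and $r_j$ are nonincreasing in $j$, and $c_j\to d_j(\theta)$ as $\tau\to0$. We take $\tau$ so small that $c_k>0$ and $\tau<r_k$.

Besides (4), assume that $\lambda(C)$ contains $r_0$ times each coordinate vector, and that

$$\theta\,|\lambda_I(\xi)-\lambda_I(x)|\le\|\xi-x\|\tag{6}$$

for all intervals $I$ and all $x,\xi\in C$. Let $\chi$ be $0$ on $[0,\tau]$, $1$ on $[2\tau,\infty)$, and linear in between. Define

$$p_j(\xi)=c_j\bigl(1-a_j(\xi)/r_j\bigr)_+,\qquad h_j=\max\{p_0,\dots,p_j\},\qquad h=h_k,$$

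$$H(x,\xi)=h_0(\xi)+\sum_{j<k}\chi(a_j(x))\,\bigl(h_{j+1}(\xi)-h_j(\xi)\bigr).$$

**Lemma 4:** The function $h$ is convex, $\min_Ch=0$, and $h\le d_0$. The function $H$ is jointly continuous and convex in $\xi$, and

$$0\le h(\xi)-H(x,\xi)\le\omega(\|\xi-x\|).$$

Given $\varepsilon>0$, one can choose $\tau$ and $m$, independently of $C$ and $\lambda$, so that the output $x$ of every method with $k$ calls to $H$ satisfies $\mathbb E\,h(x)\ge d_k(\theta)-\varepsilon$.

Proof: Each $p_j$ is convex, with values in $[0,c_j]$. All of them vanish at a point with $a_k=r_0$. This proves the assertions about $h$.

Since $\chi(a_j(x))$ is nonincreasing in $j$, the function $H(x,\cdot)$ is a convex combination of $h$ and of those $h_j$, $j<k$, for which $a_j(x)<2\tau$. Consider such a $j$ and put $\alpha=\min\{1,a_j(\xi)/r_j\}$. By (6), $\theta(\alpha r_j-2\tau)_+\le\|\xi-x\|$. For every $i>j$ it follows that

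$$p_i(\xi)\le c_{j+1}\le(1-\alpha)c_j+\omega(\|\xi-x\|)=p_j(\xi)+\omega(\|\xi-x\|).$$

Hence $0\le h(\xi)-h_j(\xi)\le\omega(\|\xi-x\|)$, and the assertions about $H$ follow.

If $a_j(x)\le\tau$, then $\chi(a_i(x))=0$ for all $i\ge j$, so $H(x,\cdot)$ is determined by $x$ and $I_0,\dots,I_j$. Lemma 3 applies. As $h\ge p_k$, we obtain

$$\mathbb E\,h(x)\ge c_k\Bigl(1-\frac{\tau}{r_k}\Bigr)\Bigl(1-\frac{(k+1)r_0}{m\tau}\Bigr).$$

Choose first $\tau$ small and then $m$ large. q.e.d.

**Theorem 2:** Suppose that $X$ is not superreflexive. Let $\omega$, $M_0,M_1\ge0$, $\Lambda>0$, $k\ge1$ and $\varepsilon>0$ be given. Then there are a polytope $C\subset X$, data $\tilde x,\sigma$, and a finite family of programs with one constraint, with approximations satisfying (1) and (2), such that every randomized method with $k$ calls has expected error at least

$$Me_k-\varepsilon$$

on one of them. The same holds with $T$ empty.

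Proof: Use Lemma 4 with $R\equiv1$, $d_0=e_0$ and $\theta<1$. Note that $d_k(\theta)\to e_k$ as $\theta\to1$. Take $u_1,\dots,u_{n+1}$ from Lemma 2 with the constant $\sqrt\theta$, and let $C$ consist of the points

$$\sqrt\theta\sum_{i\le n}\lambda_iu_i+(1-\sqrt\theta)(1-s)u_{n+1},\qquad\lambda\ge0,\quad\sum\lambda_i\le1,\quad0\le s\le1.$$

The $u_i$ are linearly independent, so $\lambda$ and $s$ are affine functions on $C$. Conditions (4) and (6) hold, and $C$ lies in the unit ball. At $\tilde x=0$ we have $s=1$ and $h=e_0$.

For empty $T$ take $F=M_0h$ and $\Phi=M_0H$. Otherwise let $\sigma>M_0e_0/\Lambda$ and put

$$F=M_0h+(\Lambda\sigma-M_0e_0)\,s,\qquad f=M_1h-(\sigma+M_1e_0)\,s.$$

Replacing $h$ by $H(x,\cdot)$ gives approximations that satisfy (1), and a call to them reveals no more than a call to $H$. A point with $h=s=0$ is admissible, so $\hat F=0$. Also $f(\tilde x)=-\sigma$ and $F(\tilde x)=\Lambda\sigma$, which gives (2). Every admissible $x$ satisfies

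$$F(x)\ge\Bigl(M_0+M_1\,\frac{\Lambda\sigma-M_0e_0}{\sigma+M_1e_0}\Bigr)h(x),$$

and the bracket tends to $M$ as $\sigma\to\infty$.

By Lemma 4 the parameters can therefore be chosen so that the error, averaged over the chains of intervals, is at least $Me_k-\varepsilon$. For some chain it is at least this average. q.e.d.

Thus, in a space that is not superreflexive, the bound of Theorem 1 cannot be lowered for any $k$. In such a space the condition $\omega(r)=o(r)$, a uniform version of the convex-likeness required in [1], is necessary and sufficient for a dimension-free error bound that tends to zero.

The same construction gives exact linear rates. Let $T$ be empty and $M_0=1$, and let $\hat S$ be the set of solutions. In place of (2), assume that a given point $x^0$ and the function $R$ satisfy

$$F(x^0)-\hat F\le d_0,\qquad\operatorname{dist}(x,\hat S)\le R(F(x)-\hat F)\quad\forall x\in C.\tag{7}$$

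Consider the rule

$$x^{k+1}\in\operatorname{argmin}\{\Phi(x^k,\xi)+\omega(\|\xi-x^k\|)\mid\xi\in C\}.\tag{8}$$

This is the direction-finding step of [1] for the convex approximation $\Phi+\omega$, with the full step in place of the line search. It uses neither $R$ nor $d_0$.

**Theorem 3:** Let $T$ be empty and $M_0=1$, and consider the programs satisfying (1) and (7).

(a) In every Banach space, (8) gives $F(x^k)-\hat F\le d_k(1)$.

(b) If $X$ is not superreflexive, then for every $k$ and $\varepsilon>0$ there are a polytope $C$ and $x^0\in C$ for which every randomized method with $k$ calls has worst-case expected error at least $d_k(1/2)-\varepsilon$.

(c) If $X$ contains every $\ell_1^n$ almost isometrically, as do $\ell_1$, $L_1[0,1]$, $c_0$ and $C[0,1]$, then (b) holds with $d_k(1)-\varepsilon$. In these spaces (8) is exactly optimal.

Proof: (a) Put $\delta^k=F(x^k)-\hat F$, and let $\hat x\in\hat S$ be nearest to $x^k$. Insert $\xi=x^k+\alpha(\hat x-x^k)$ in (8). By (1) and (7),

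$$\delta^{k+1}\le(1-\alpha)\delta^k+\omega(\alpha R(\delta^k))\qquad\forall\alpha\in[0,1].$$

The right side is nondecreasing in $\delta^k$, so (5) gives the assertion.

(b) With the vectors of Lemma 2 put

$$C=\Bigl\{\tfrac12\sum\lambda_iu_i\ \Big|\ \lambda\ge0,\ \sum\lambda_i=r_0\Bigr\}.$$

Then (6) can be arranged for any $\theta<1/2$. Take $F=h$, $\Phi=H$ and any fixed $x^0\in C$. By Lemma 4 it remains to check the second part of (7).

Given $x\in C$, let $\Delta=\max_j(r_j-a_j(x))_+$. Then $\Delta\le r_0-a_k(x)$, which is the mass of $\lambda(x)$ outside $I_k$. Move the mass $\Delta$ into $I_k$, taking it first from the complement of $I_0$, then from $I_0\setminus I_1$, and so on. Each $a_j$ becomes $\min\{r_0,a_j(x)+\Delta\}\ge r_j$. The new point therefore lies in $\hat S$, and its distance from $x$ is at most $\Delta$.

If $\Delta>0$, then $\Delta=r_j-a_j(x)=\beta r_j$ for some $j$ and some $\beta\in(0,1]$. Hence $h(x)\ge\beta c_j$, and concavity gives $R(h(x))\ge\beta R(c_j)=\Delta$. This proves (7).

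(c) For any $\theta<1$ we can now choose $u_i$ in the unit ball with $\|\sum\lambda_iu_i\|\ge\theta\sum|\lambda_i|$. All points of $C$ have the same total mass, so

$$\sum_i|\lambda_i(\xi)-\lambda_i(x)|\ge2\,|\lambda_I(\xi)-\lambda_I(x)|.$$

Thus (6) holds with this $\theta$, and the proof of (b) applies. q.e.d.

Let $\omega(r)=\kappa r^2$ and $\theta=1$. For $R\equiv1$ and $d_0\le2\kappa$, and for $R(d)=\sqrt d$ and $\kappa\ge1/2$, recursion (5) reads respectively

$$d_{k+1}=\Bigl(1-\frac{d_k}{4\kappa}\Bigr)d_k,\qquad d_{k+1}=\Bigl(1-\frac1{4\kappa}\Bigr)d_k.$$

These are the two forms of recursion found in [1]. Under (7), both are exactly optimal in the spaces of part (c). For the second one our hypothesis is quadratic growth, which is weaker than the strong convexity assumed in [1]. We claim no lower bound for strongly convex functions.

One may ask whether the lower bounds are due only to the freedom in choosing the approximations. We now show that, for $\omega(r)=r^2$, differentiability improves Theorem 2 by at most a constant factor. A *local call* at $x\in C$ reveals the germ of $F$ at $x$, and hence all its derivatives.

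We follow [4] in smoothing a maximum without destroying its locality. The logarithm lost there is avoided by smoothing two arguments at a time, with widths that grow along a binary tree.

**Lemma 5:** Let $N$ be a power of two. There is a convex $C^\infty$ function $G$ of $y=(y_0,\dots,y_{N-1})$ with

$$\max_iy_i-6N\le G(y)\le\max_iy_i+N,\qquad G''(y)[z,z]\le8\|z\|_\infty^2.$$

For each $j$ there is a function $G^{(j)}(y_0,\dots,y_j)$ that agrees with $G$ on the open set $\{y\mid y_i<y_j+1\ \ \forall i>j\}$.

Proof: Let $Z$ have a symmetric $C^\infty$ density, supported in $[-1,1]$ and bounded by $1$. For $w>0$ put

$$g_w(u,v)=\mathbb E\max\{u+wZ,\,v\}.$$

This function is convex and smooth. It lies between $\max\{u,v\}$ and $\max\{u,v\}+w/2$, and it equals $u$ when $u\ge v+w$. Its gradient is a probability vector, and $g_w''[z,z]\le(4/w)\|z\|_\infty^2$.

Put $w_l=(3/2)^l$, $\Omega_0=0$ and $\Omega_l=2\Omega_{l-1}+2w_l$. Let $G_0$ be the identity of $\mathbb R$. For $y',y''\in\mathbb R^{2^{l-1}}$ define

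$$G_l(y',y'')=g_{w_l}\bigl(G_{l-1}(y'),\ G_{l-1}(y'')-\Omega_{l-1}-2w_l\bigr).$$

By induction $G_l$ is convex and smooth, its gradient is a probability vector, and

$$\max_iy_i-\Omega_l\le G_l(y)\le\max_iy_i+w_{l+1}-\tfrac32,\qquad G_l''[z,z]\le\sum_{i=1}^l\frac4{w_i}\,\|z\|_\infty^2.$$

We have $\Omega_l=2^{l+1}\sum_{i=1}^l(3/4)^i\le6\cdot2^l$, $w_{l+1}-\frac32\le2^l$, and $\sum4/w_i\le8$. So $G=G_l$ with $N=2^l$ satisfies the stated inequalities.

The last assertion also follows by induction. If $j$ belongs to the second half of the indices, apply the induction hypothesis to $G_{l-1}(y'')$. If $j$ belongs to the first half, then on the set in question the first argument of $g_{w_l}$ is at least $y_j-\Omega_{l-1}$. The second is less than

$$y_j+1+\bigl(w_l-\tfrac32\bigr)-\Omega_{l-1}-2w_l<y_j-\Omega_{l-1}-w_l.$$

Hence $G_l=G_{l-1}(y')$ there, and the induction hypothesis applies to this function. q.e.d.

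Let $b_0,\dots,b_{N-1}$ be linear functionals of norm at most $1$. Suppose that some $\hat x\in C$ has $b_j(\hat x)\ge\beta>0$ for all $j$. With $\rho=\beta/(16N)$ put

$$F(x)=\frac{\rho^2}8\,G\Bigl(-\frac{b_0(x)}\rho,\dots,-\frac{b_{N-1}(x)}\rho\Bigr).\tag{9}$$

By Lemma 5 this function has the following properties.

(i) It is convex and $C^\infty$ on $X$, and its derivative is $1$-Lipschitz.

(ii) If $b_i(x)>b_j(x)-\rho$ for all $i>j$, its germ at $x$ is determined by $b_0,\dots,b_j$.

(iii) If $b_{N-1}(x)\le\rho$, then

$$F(x)-F(\hat x)\ge\frac{\rho^2}8\bigl[(-1-6N)-(-16N+N)\bigr]\ge\frac{\beta^2}{256N}.$$

**Theorem 4:** Suppose that $X$ is not superreflexive, and let $k\ge1$. There are a polytope $C$ in the unit ball, containing $0$, and a finite family of convex $C^\infty$ functions on $X$ with $1$-Lipschitz derivative, such that every randomized method with $k$ local calls has expected error at least $1/(600k)$ in minimizing one of them over $C$.

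Proof: Let $N$ be the power of two with $k<N\le2k$. We may assume that the method makes $N-1$ calls. Put $\theta=\beta=0.95$, $\tau=\rho/2$, $m=\lceil20N/\tau\rceil$ and $n=m^N$. With the vectors of Lemma 2 let $C=\operatorname{conv}\{0,u_1,\dots,u_n\}$.

For each interval $I$ fix an extension of $\theta\lambda_I$ to a functional of norm at most $1$ on $X$. For the random chain $I_0\supset\dots\supset I_{N-1}$, let $b_j$ be the functional belonging to $I_j$. All $b_j$ equal $\beta$ at the vertex indexed by $I_{N-1}$, so $F$ may be defined by (9).

If $x\in C$ and $a_j(x)\le\tau$, then $b_i(x)\ge0>b_j(x)-\rho$ for all $i$. By (ii), Lemma 3 applies. With probability at least $0.95$ the output therefore satisfies the hypothesis of (iii). The average error is at least $0.95^3/(512k)>1/(600k)$. q.e.d.

For these functions Theorem 1, applied to the linearizations, gives the upper bound $2/(k+3)$. Two consequences in finite dimension deserve mention.

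In $\ell_1^n$ the $u_i$ may be taken to be coordinate vectors. Theorem 4 then holds on the set $\{x\ge0,\ \sum x_i\le1\}$ as long as $k\log(k+1)\le c\log n$, where $c>0$ is an absolute constant. So the factor $\log n$ in Nesterov's bound $O(k^{-2}\log n)$ for the simplex [13] cannot be replaced by $o(\log n/\log\log n)$.

On the cube $[-1,1]^n\subset\ell_\infty^n$ with $n\ge2k$, every deterministic method with $k$ local calls has worst-case error at least $1/(512k)$. This removes the logarithm from [4]. For the proof, choose $b_j$ as in [4]. When the call or output $x_j$ is presented, take an unused coordinate in which $x_j$ has the largest modulus, with the sign that makes $b_j(x_j)\le0$. Then $b_i(x_j)\ge b_j(x_j)$ for all $i>j$, and (ii), (iii) apply with $\beta=1$.

It remains to consider superreflexive spaces. For $q\ge2$ call $X$ *$q$-convexifiable* if it has an equivalent norm $|\cdot|$ with

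$$\Bigl|\frac{\xi+\zeta}2\Bigr|^q+\|\xi-\zeta\|^q\le\frac{|\xi|^q+|\zeta|^q}2\qquad\forall\xi,\zeta\in X.\tag{10}$$

By the theorems of Enflo and Pisier [14], [11], $X$ is superreflexive if and only if this holds for some $q$, and it then holds for all larger $q$. The next statement adapts the known accelerated scheme [2], [3] to (P).

**Theorem 5:** Let $\omega(r)=r^p$ with $1<p\le q$, and let $X$ be $q$-convexifiable. Under (1) and (2) there is a deterministic method with $k+1$ calls whose error is at most $KMk^{1-p-p/q}$. The constant $K$ depends only on $X,p,q$. The calls may lie outside $S$.

Proof: We may assume $M>0$ and $\tilde x=0$. Put

$$P(\xi)=F(\xi)+\Lambda\max\{0,\ f(t,\xi):t\in T\},$$

and form $\Psi(x,\xi)$ from $\Phi$ and $\phi$ in the same way. Then $0\le P(\xi)-\Psi(x,\xi)\le M\|\xi-x\|^p$.

Let $A_j=j^p$, $\beta_j=1-A_j/A_{j+1}\le p/(j+1)$, and $\mu=Mp^pk^{1-p/q}$. Starting from $x^0=0$ and $\Theta_0(\xi)=\mu|\xi|^q$, let $z^j$ minimize $\Theta_j$ over $C$, where

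$$y^j=(1-\beta_j)x^j+\beta_jz^j,\qquad\Theta_{j+1}=\Theta_j+(A_{j+1}-A_j)\Psi(y^j,\cdot),\qquad x^{j+1}=(1-\beta_j)x^j+\beta_jz^{j+1}.$$

Put $\Delta_j=A_jP(x^j)-\Theta_j(z^j)$ and $r=\|z^{j+1}-z^j\|$. By (10), $\Theta_j(z^{j+1})\ge\Theta_j(z^j)+\mu r^q$. Using $P\ge\Psi$, the convexity of $\Psi$, and $\|x^{j+1}-y^j\|=\beta_jr$, we get

$$\Theta_{j+1}(z^{j+1})\ge-\Delta_j+\mu r^q+A_{j+1}\Psi(y^j,x^{j+1})\ge-\Delta_j+\mu r^q+A_{j+1}P(x^{j+1})-Mp^pr^p.$$

Distinguishing the cases $r\le k^{-1/q}$ and $r>k^{-1/q}$, we see that $\Delta_{j+1}\le\Delta_j+\mu/k$. Since $\Delta_0=0$, it follows that $\Delta_k\le\mu$.

Evaluating $\Theta_k$ at a solution of (P) gives $\Theta_k(z^k)\le A_k\hat F+\mu K_0$, where $K_0=\sup\{|\xi|^q:\|\xi\|\le1\}$. Hence

$$P(x^k)-\hat F\le(1+K_0)\mu k^{-p}.$$

If $T$ is not empty, a last call at $x^k$ reveals the values $f(t,x^k)$, and Lemma 1 produces $x\in S$ with $F(x)\le P(x^k)$. q.e.d.

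For $p=2$ this gains the factor $k^{-2/q}$ over Theorem 1. There is a quantitative converse: every deterministic acceleration, however it is obtained, forces the existence of a norm (10).

An *$\varepsilon$-separated tree* of depth $D$ is a complete binary tree whose $2^D$ leaves are points of the unit ball, such that at each inner node the convex hulls of the leaves below its two children are at distance at least $\varepsilon$. We use the following known fact.

*If $s\ge2$ and all $\varepsilon$-separated trees in $X$ have depth $O(\varepsilon^{-s})$ as $\varepsilon\to0$, then $X$ is $q$-convexifiable for every $q>s$.*

Indeed, the largest such depth is the sequential fat-shattering dimension of the unit ball, regarded as a class of functions on the dual ball. By [15] the hypothesis bounds the sequential Rademacher averages of length $n$ by $n^{-1/s}$, up to logarithms. By [7] the dual space then has martingale type $q/(q-1)$ for every $q>s$, and [14] gives the norm.

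**Theorem 6:** Let $0<\gamma\le1$ and $K>0$. Suppose that for every $k$, and every polytope $C$ in the unit ball of $X$ containing $0$, some deterministic method with $k$ local calls has error at most $Kk^{-1-\gamma}$ on all convex $C^\infty$ functions with $1$-Lipschitz derivative. Then $X$ is $q$-convexifiable for every $q>4/\gamma$.

Proof: Let $0<\varepsilon\le1$, let $N\ge2$ be a power of two, and put $m=\lfloor N\log_2(9/\varepsilon)\rfloor+1$. Suppose that there is an $\varepsilon$-separated tree of depth $Nm$, and let $C$ be the convex hull of $0$ and its leaves. Run the method with calls $x_0,\dots,x_{N-2}$ and output $x_{N-1}$. We construct the functionals in (9), with $\beta=\varepsilon/4$, during the run.

When $x_j$ is presented we stand at a node of depth $jm$. Let $E$ be the span of $x_0,\dots,x_j$. The node has $2^m$ descendants $m$ levels further down, and the convex hulls of their leaves are at mutual distance at least $\varepsilon$. If every one of these hulls had distance less than $\varepsilon/4$ from $E$, then $E$ would contain $2^m$ points of norm at most $2$ at mutual distance at least $\varepsilon/2$. Since $\dim E\le N$, comparison of volumes allows at most $(9/\varepsilon)^N<2^m$ such points.

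So one hull has distance at least $\varepsilon/4$ from $E$. By the separation theorem there is a functional $b_j$ of norm $1$ that vanishes on $E$ and is at least $\varepsilon/4$ on this hull. We move to the corresponding node. If $j<N-1$, we answer the call with the germ obtained from (9) by writing $G^{(j)}$ for $G$.

At the leaf finally reached, all $b_j$ are at least $\varepsilon/4$. Since $b_i(x_j)=0$ for $i\ge j$, all answers are correct for the function (9). By (iii),

$$\frac{\varepsilon^2}{4096N}\le K(N-1)^{-1-\gamma},$$

so that $N\le K'\varepsilon^{-2/\gamma}$, with $K'$ depending only on $K$ and $\gamma$.

Taking for $N$ the first power of two beyond this bound, we conclude that all $\varepsilon$-separated trees have depth $O(\varepsilon^{-4/\gamma}\log(9/\varepsilon))$. Now apply the fact quoted above with $4/\gamma<s<q$. q.e.d.

Theorems 5 and 6 leave a factor two between the exponents $2/q$ and $4/q$. We do not know whether it can be removed in every space. The alternative itself is complete, and Theorems 1, 2 and 5 give it in the following form.

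**Theorem 7:** Let $\omega(r)=r^p$ with $p>1$, and fix $M_0,M_1,\Lambda$ with $M>0$. Let $E_k(X)$ be the supremum, over all $C\subset X$, $T$, $\tilde x$ and $\sigma$, of the minimax expected error of randomized methods with $k$ calls on the programs satisfying (1) and (2).

(a) If $X$ is not superreflexive, then $E_k(X)=Me_k$ for every $k\ge1$, and the feasible method of Theorem 1 attains this value.

(b) If $X$ is superreflexive, then $E_k(X)=O(k^{-\gamma}e_k)$ for some $\gamma>0$.

In particular, if $E_k(X)<Me_k$ for a single $k$, then $X$ has an equivalent uniformly convex norm, and the rate improves by a power of $k$.

---

[1] E. Blum, W. Oettli: An extension of the method of feasible directions.

[2] A. S. Nemirovskii, Yu. E. Nesterov: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. 25 (1985), no. 2, 21–30.

[3] A. d'Aspremont, C. Guzmán, M. Jaggi: Optimal affine-invariant smooth minimization algorithms. SIAM J. Optim. 28 (2018), 2384–2405.

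[4] C. Guzmán, A. Nemirovski: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015), 1–14.

[5] J. Diakonikolas, C. Guzmán: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. 21 (2020).

[6] J. P. Contreras, C. Guzmán, D. Martínez-Rubio: Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.

[7] N. Srebro, K. Sridharan, A. Tewari: On the universality of online mirror descent. Advances in Neural Information Processing Systems 24 (2011).

[8] J. M. Aguirre, D. M. Ostrovskii: Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[9] M. Frank, P. Wolfe: An algorithm for quadratic programming. Naval Res. Logistics Quart. 3 (1956), 95–110.

[10] N. Doikov, Yu. Nesterov: Affine-invariant contracting-point methods for convex optimization. Math. Programming 198 (2023), 115–137.

[11] G. Pisier: Martingales in Banach Spaces. Cambridge University Press, Cambridge, 2016.

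[12] A. S. Nemirovsky, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester, 1983.

[13] Yu. Nesterov: Smooth minimization of non-smooth functions. Math. Programming 103 (2005), 127–152.

[14] G. Pisier: Martingales with values in uniformly convex spaces. Israel J. Math. 20 (1975), 326–350.

[15] A. Rakhlin, K. Sridharan, A. Tewari: Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields 161 (2015), 111–153.
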